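\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sm}{sm}

\title{Sampling up to Phase Coexistence:\\ Restricted Poincar\'e Inequalities for Inhomogeneous,\\ Weakly Coupled Spin Systems of High Degree}
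\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a criterion for efficient sampling from an individual pairwise spin system with many weak interactions: each of the $n$ sites has bounded field and bounded total interaction, and each pair interacts with strength $O(1/\Delta)$, where $\Delta\ge C\log n$. The criterion mentions only the naive mean-field free energy. If its \emph{global} maximizer is unique along a cooling path, and stays unique under small changes of the fields and the temperature, then simulated annealing samples with inverse-polynomial total variation error using $\widetilde O(n^{3/2})$ single-site updates. The number of spins is any constant. We assume no regularity, symmetry, monotonicity or decay of correlations, and the system may have metastable states that make Glauber dynamics exponentially slow.

We also show that two global maximizers on any one graph imply hardness. Consequently, for every interaction matrix and every open set of vertex-dependent fields, approximate counting on graphs of maximum degree at most $\Delta$, with couplings $\beta/\Delta$ and $\Delta\ge C\log n$, has a sharp threshold $\beta_c\in(0,\infty]$. Below it there is a polynomial-time algorithm, and sampling takes time sublinear in the size of a dense input. Above it the problem is \#BIS-hard for polynomially large $\Delta$, and NP-hard for antiferromagnets. This threshold cannot in general be found by examining regular graphs. The main tool is a Poincar\'e inequality restricted to the dominant phase, which we prove by tracking the spectrum of a Schr\"odinger operator along the cooling path.
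\end{abstract}

\section{Introduction}

A pairwise spin system on a set $V$ of $n$ sites, with spins $[q]$, is given by fields $h_v\in\R^q$ and interaction matrices $A_{uv}=A_{vu}^{\top}\in\R^{q\times q}$, with $A_{vv}=0$. Its Gibbs measure is
\[
\mu(\sigma)=\frac1Z\exp\Big(\sum_{\{u,v\}}A_{uv}(\sigma_u,\sigma_v)+\sum_v h_v(\sigma_v)\Big),\qquad \sigma\in[q]^V .
\]
A basic question is which physical property of such a system decides whether we can sample from $\mu$ and approximate $Z$.

For the hardcore and antiferromagnetic Ising models on graphs of maximum degree $\Delta$, the answer is uniqueness on the $\Delta$-regular tree \cite{Wei,SST,Sly10,SS}. Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV} sampled from hardcore and Ising models below this threshold in time $\widetilde O(n)$, however large $\Delta$ is; see also \cite{CE,CFYZ}. Three features of their work are our starting point. Their Ising models have couplings of order $1/\Delta$. Their functional inequalities are required to hold only on a well-behaved class of inputs. And their sampler can finish without reading the whole graph.

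With more than two spins, tree uniqueness is no longer the answer. The ferromagnetic Potts model is known to be hard only above its order--disorder point \cite{GSVY}, which lies strictly beyond uniqueness, and it is conjectured to be easy up to that point \cite{CGGRSV}. Uniqueness on the regular tree also need not imply uniqueness on other graphs \cite{Sly08}. When degrees and fields vary from site to site, there is not even an explicit candidate for the marginals around which to expand.

In this paper we answer the question for all pairwise systems with couplings of order $1/\Delta$, once $\Delta$ is at least logarithmic in $n$. The deciding property is coexistence of phases in the mean-field free energy \emph{of the instance itself}. Here coexistence means that there are two global maximizers. Any number of local maximizers is harmless.

\subsection{Our results}

View $A$ as a symmetric operator on $(\R^q)^V$. Write $|\cdot|$ for the Euclidean norm on $\R^q$, and $\|h\|_\infty=\max_v|h_v|$. Let $w_{uv}$ be the operator norm of $A_{uv}$. We call $(A,h)$ \emph{$(L,\Delta)$-diffuse} if
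\[
\|h\|_\infty\le L,\qquad \sum_u w_{uv}\le L,\qquad w_{uv}\le L/\Delta\qquad\text{for all }u,v .
\]
Let $\cX$ be the set of tuples $x=(x_v)_{v\in V}$ of probability vectors on $[q]$. The \emph{mean-field free energy} is
\[
\Phi_{A,h}(x)=\tfrac12\ip{x}{Ax}+\ip hx-\sum_{v,a}x_v(a)\log x_v(a),\qquad x\in\cX .
\]
Throughout, ``maximizer'' means global maximizer over $\cX$.

\begin{definition}\label{def:path}
The system $(A,h)$ is \emph{$\delta$-single-phase} if $\Phi_{sA,h'}$ has exactly one maximizer whenever $1\le s\le1+\delta$ and $\|h'-h\|_\infty\le\delta$. An \emph{$(L,\Delta,\delta)$-cooling path} to $(A,h)$ is a family
\[
(A_t,h_t)=\big(tA,\ (1-t)h_{\rm in}+th\big),\qquad t\in[0,1],
\]
all of whose members are $(L,\Delta)$-diffuse and $\delta$-single-phase. Ordinary cooling is the case $h_{\rm in}=h$.
\end{definition}

\paragraph{Annealing succeeds in the absence of a phase transition.}
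The definition places no quantitative condition on $\Phi$, such as a bound on its Hessian. It nevertheless gives quantitative guarantees.

\begin{theorem}\label{thm:sample}
For all $q,L,\delta$ there is $C$ with the following property. Let $n\ge2$, $\epsilon\in(0,1/2)$ and $\Delta\ge C\log(n/\epsilon)$, and suppose we are given an $(L,\Delta,\delta)$-cooling path to $(A,h)$. Then simulated annealing along the path, with at most $Cn^{3/2}\log(n/\epsilon)$ Glauber updates, outputs a sample within total variation distance $\epsilon$ of $\mu$. Moreover, $Z$ can be approximated within a factor $e^{\epsilon}$, with probability $3/4$, in time polynomial in $n$ and $1/\epsilon$.
\end{theorem}

The algorithm never optimizes $\Phi$. Its analysis rests on the next inequality, in which $\cE$ is the Dirichlet form of Glauber dynamics with rate one per site.

\begin{theorem}[Restricted Poincar\'e inequality]\label{thm:poincare}
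For all $q,L,\delta$ there are $c,C>0$ with the following property. If $n\ge2$, $\Delta\ge C\log n$, and there is an $(L,\Delta,\delta)$-cooling path to $(A,h)$, then there is a set $\cG\subseteq[q]^V$ with $\mu(\cG^c)\le e^{-c\Delta}$ such that, for every $f$,
\[
\Var_\mu f\le C\Big(\cE(f,f)+\E_\mu\big[(f-\E_\mu f)^2\,\one_{\cG^c}\big]\Big).
\]
\end{theorem}

\paragraph{A sharp computational threshold.}
Fix a symmetric matrix $B\in\R^{q\times q}$ and a nonempty open set $\cF\subseteq\R^q$. An \emph{instance at inverse temperature $\beta$} consists of a number $\Delta\ge1$, a graph of maximum degree at most $\Delta$, and a field $h_v\in\cF$ at each vertex. Its interactions are $A_{uv}=(\beta/\Delta)B$ on edges and $0$ elsewhere. Define
\[
\beta_c(B,\cF)=\inf\{\beta\ge0:\ \Phi\text{ has two distinct maximizers for some instance at }\beta\}.
\]
This lies in $(0,\infty]$, since $\Phi$ is strictly concave for small $\beta$.

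\begin{theorem}\label{thm:threshold}
Let $\beta_c=\beta_c(B,\cF)$.
\begin{enumerate}
\item Let $\beta<\beta_c$ and let $\cK\subset\cF$ be compact. There is $C$ such that the following holds for instances with fields in $\cK$ and $\Delta\ge C\log(n/\epsilon)$. The partition function can be approximated within a factor $e^\epsilon$ in randomized time polynomial in $n$ and $1/\epsilon$. Given adjacency arrays, an $\epsilon$-approximate sample can be drawn with $O(n^{3/2}\log(n/\epsilon))$ expected real-arithmetic operations.
\item Let $\beta>\beta_c$, with $\beta$ and $B$ rational. There is a compact $\cK\subset\cF$ such that, for every $\alpha\in(0,1)$, approximating $Z$ within a factor $2$ on instances with fields in $\cK$ and $\Delta=\Theta(n^\alpha)$ is \#BIS-hard. If $B$ is negative semidefinite on vectors with coordinate sum zero, this problem has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
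\end{enumerate}
\end{theorem}

Here \#BIS-hard means that a randomized polynomial-time algorithm would give an FPRAS for counting independent sets in bipartite graphs \cite{DGGJ}. The set $\cF$ may be an arbitrarily small ball. The sampler runs in sublinear time when the average degree is much larger than $\sqrt n\log(n/\epsilon)$.

\paragraph{Examples.}
The first example below shows why we must work with the free energy of each instance: the behavior of a system on regular graphs does not determine its threshold.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item There are a rational $B$ with $q=4$ and a ball $\cF$ such that $\beta_c(B,\cF)<1$, although at $\beta=1$ ordinary cooling is an $(O(1),\Delta,1)$-cooling path for every instance on a regular graph of any degree at most $\Delta$.
\item For arbitrary fields, $\beta_c(B,\R^q)=4/\max_{a,a',b,b'}\big(B_{ab}-B_{ab'}-B_{a'b}+B_{a'b'}\big)$.
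\item Consider the ferromagnetic Potts model, with $B=I$, $h=0$ and $q\ge3$. If $\beta<\beta_o:=\frac{2(q-1)}{q-2}\log(q-1)$, then ordinary cooling is an $(O(1),\Delta,\delta)$-cooling path on every graph of maximum degree at most $\Delta$, for some $\delta=\delta(q,\beta)>0$.
\end{enumerate}
\end{proposition}

For the Ising model, part 2 gives edge weights $e^{\pm2/\Delta}$, the large-degree limit of the worst-case-field window in \cite{AJKPV}. In part 3, $\beta_o$ is the large-degree limit of the hardness threshold of \cite{GSVY}. Just below $\beta_o$, Glauber dynamics on the complete graph is exponentially slow \cite{CDLLPS}. Thus the last term in Theorem~\ref{thm:poincare} cannot be dropped.

\begin{remark}
Our results do not cover constant $\Delta$ with $n\to\infty$, nor the point $\beta=\beta_c$. The hardness proof uses the freedom to tune fields inside $\cF$. We have no closed formula for $\beta_c$ in general.
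\end{remark}

\subsection{Techniques}

\paragraph{From uniqueness to an entropy inequality.}
Brouwer's invariance of domain shows that a continuously moving critical point of $\Phi$ cannot stop being the maximizer while maximizers remain unique for all nearby fields. We strengthen the interaction slightly and adjust the fields so that the maximizer stays critical. It is then still the maximizer. This gives an entropy inequality with a constant amount of slack, in any dimension.

\paragraph{Excluding metastable states.}
The conditional marginals $x(\sigma)$ of any configuration form an exact critical point of $\Phi$ for a perturbed field $h+e(\sigma)$. Call $\sigma$ dominant if this critical point is the maximizer. General mean-field approximations cannot show that typical configurations are dominant. Their errors are proportional to $n$, while a metastable region may contain only about $\Delta$ sites. We place the region inside a set from a small family, and make the approximation within that set.

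\paragraph{A hole in the spectrum.}
At dominant configurations with small $e(\sigma)$, a Bochner estimate shows that Glauber dynamics is positively curved. This does not yet give a spectral gap. We control the response of the maximizer to the field only in $\ell_2$, so these configurations are not known to lie in a convex region where the curvature is positive. We add to the generator a potential that penalizes all other configurations, and show that a certain positive constant is \emph{not an eigenvalue} of the resulting operator. At the start of the path exactly one eigenvalue lies below this constant. By continuity, the same is true at the end.

\paragraph{Hardness from an arbitrary coexistence.}
A graph with several maximizers may be degenerate in many ways. Ax's theorem on functional transcendence shows that there are only finitely many maximizers. A small perturbation then selects two of them, and a blow-up of the graph acts as a binary variable.

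\subsection{Further related work}

The closest precedents for an algorithm that works up to a first-order transition concern particular models. They include cluster expansions for the Potts model with large $q$ \cite{BCHPT,CDKPR}, and mixing outside an exceptional set for the Curie--Weiss Potts model \cite{CDLLPS} and for exponential random graphs \cite{BNN}. For colorings and the antiferromagnetic Potts model with fixed edge weight, Boban et al.\ \cite{Boban} recently proved optimal mixing at large degree within a factor $1+\delta$ of tree uniqueness. Hardness from coexisting phases goes back to \cite{Sly10,GJ,GSV,GSVY}. Our reduction follows the pattern of Goldberg and Jerrum \cite{GJ}, who tune a mean-field gadget to its transition.

The mean-field approximation of $\log Z$ up to an additive $o(n)$ is well understood \cite{CD,BM,Eld,JKR}, and we borrow the use of nets from that literature. The passage from weak Poincar\'e inequalities to annealing is due to Huang, Mohanty, Rajaraman and Wu \cite{HMRW}. Recent annealing results treat the Sherrington--Kirkpatrick model \cite{HLY} and general spin systems on random regular graphs \cite{SA}. The Bochner method for spin systems appears in \cite{BCDP}, and our two-site estimate is a multi-spin analogue of one used by Wang \cite{Wang}.

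\subsection{Organization}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:stable} studies the maximizer, and Section~\ref{sec:dominant} shows that typical configurations are dominant. We prove Theorem~\ref{thm:poincare} in Section~\ref{sec:poincare}, the algorithmic results in Section~\ref{sec:sample}, and hardness in Section~\ref{sec:hard}. Section~\ref{sec:examples} treats the examples.

\section{Preliminaries}\label{sec:prelim}

Until Section~\ref{sec:hard}, fix $q\ge2$, $L\ge1$ and $\delta\in(0,1]$, and let $(A,h)$ be $(L,\Delta)$-diffuse and $\delta$-single-phase. The letters $c,C$ denote positive constants that depend only on $q,L,\delta$ and may change between occurrences. Put
\[
\zeta=\sqrt{\log(2qn)/\Delta}\ \ge\ \Delta^{-1/2}.
\]
Our assumption on $\Delta$ lets us take $\zeta$ smaller than any such constant, and we do so.

For $d\in(\R^q)^V$, let $\|d\|_p$ be the $\ell_p$ norm of $(|d_v|)_v$, and let $\|d\|=\|d\|_2$. Let $d_S$ equal $d$ on $S$ and $0$ elsewhere. Write $Q(d)=\ip d{Ad}$. Diffuseness and the Schur test give
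\begin{equation}\label{eq:norms}
\|Ad\|_p\le L\|d\|_p\quad(p=1,2,\infty),\qquad \sum_uw_{uv}^2\le L^2/\Delta .
\end{equation}

\subsection{Critical points}
Let $\sm(y)$ be the probability vector proportional to $(e^{y(a)})_{a\in[q]}$. This map is $1$-Lipschitz, and we apply it to tuples site by site. A point $x\in\cX$ is \emph{critical} for $(A,h')$ if $x=\sm(h'+Ax)$. Optimizing one site at a time shows that every maximizer is critical. If $x$ is critical, then $\log x_v$ and $h'_v+(Ax)_v$ differ by a constant vector. Expanding the quadratic term therefore gives
\begin{equation}\label{eq:expand}
\Phi_{A,h'}(x)-\Phi_{A,h'}(y)=\KL(y\|x)-\tfrac12Q(y-x)\qquad\text{for all }y\in\cX,
\end{equation}
where $\KL(y\|x)=\sum_v\KL(y_v\|x_v)$. If $\|h'-h\|_\infty\le1$, all entries of a critical point are at least $p_*:=e^{-6L}/q$.

Encode a configuration $\sigma$ by $\xi\in\cX$, where $\xi_v$ is the indicator vector of $\sigma_v$. Define
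\[
x(\sigma)=\sm(h+A\xi),\qquad e(\sigma)=A\big(\xi-x(\sigma)\big).
\]
Then $x_v(\sigma)$ is the conditional law of $\sigma_v$ given the other spins, and its entries are at least $p_*$. Also, $x(\sigma)$ is critical for $(A,h+e(\sigma))$.

\begin{definition}
A configuration $\sigma$ is \emph{dominant} if $x(\sigma)$ is a maximizer of $\Phi_{A,h+e(\sigma)}$.
\end{definition}

\subsection{Glauber dynamics}
Expectations are with respect to $\mu$ unless stated otherwise. Let $P_u$ and $\Var_u$ be the conditional expectation and variance given all spins but $\sigma_u$. Put
\[
D_u=I-P_u,\qquad \cL=\sum_uD_u,\qquad \cE(f,g)=\E[f\,\cL g],\qquad \cE(f)=\cE(f,f)=\sum_u\E\Var_uf .
\]
One Glauber update has the transition matrix $I-\cL/n$, which is positive semidefinite.

For a scalar or vector function $F$, let $\osc_uF(\sigma)$ be the largest value of $|F(\sigma')-F(\sigma'')|$ over $\sigma',\sigma''$ that agree with $\sigma$ off $u$. For scalar $f$ we have $(\osc_uf)^2\le(4/p_*)\Var_uf$. With the matrix $k=w+w^2$,
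\begin{equation}\label{eq:osc}
\osc_ux_v\le2w_{uv},\qquad\osc_ue_v\le2k_{uv},\qquad k_{uv}\le C/\Delta,\qquad\sum_uk_{uv}\le C .
\end{equation}
Since $P_u(\xi_u-x_u)=0$, every $F:[q]^V\to\R^q$ satisfies
\begin{equation}\label{eq:stein}
\big|\E\ip F{\xi_u-x_u}\big|\le2\,\E\osc_uF .
\end{equation}
The following consequence is an instance of Chatterjee's method \cite{Cha}.

\begin{lemma}\label{lem:conc}
For fixed nonzero $b\in(\R^q)^V$ and $s>0$, we have $\mu(|\ip b{\xi-x}|\ge s)\le2\exp(-cs^2/\|b\|^2)$. In particular, $\mu(\|e\|_\infty\ge s)\le2qn\,e^{-cs^2\Delta}$.
\end{lemma}
\begin{proof}
Let $X=\ip b{\xi-x}$ and $m(\theta)=\E e^{\theta X}$. By \eqref{eq:osc}, $\osc_uX\le c_u:=2|b_u|+2\sum_vw_{uv}|b_v|$. Hence $\osc_ue^{\theta X}\le|\theta|c_up_*^{-1}P_ue^{\theta X}$. Apply \eqref{eq:stein} to $F=b_ue^{\theta X}$ and sum over $u$:
\[
|m'(\theta)|\le C|\theta|\,m(\theta)\sum_u|b_u|c_u\le C|\theta|\,\|b\|^2m(\theta).
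\]
So $m(\theta)\le\exp(C\theta^2\|b\|^2)$, and the Chernoff bound gives the first claim. For the second, take $b$ to be each row of $A$ and use \eqref{eq:norms}.
\end{proof}

\section{Stability of the mean-field maximizer}\label{sec:stable}

This section converts uniqueness into the following inequality. Put $\kappa=\delta/(4L)$ and $\gamma=\kappa/(1+\kappa)$.

\begin{proposition}\label{prop:stable}
Let $\|h'-h\|_\infty\le\delta/2$, and let $z$ be the maximizer of $\Phi_{A,h'}$. Then
\begin{equation}\label{eq:global}
\tfrac12Q(y-z)\le(1-\gamma)\KL(y\|z)\qquad\text{for all }y\in\cX .
\end{equation}
Consequently, if each $d_v$ has coordinate sum zero, then
\begin{equation}\label{eq:hess}
Q(d)\le(1-\gamma)\sum_{v,a}d_v(a)^2/z_v(a).
\end{equation}
\end{proposition}

We first show that being the maximizer is preserved along paths.

\begin{lemma}\label{lem:branch}
Let $\theta\mapsto(A^\theta,h^\theta,x^\theta)$ be continuous on $[0,1]$, with $x^\theta$ critical for $(A^\theta,h^\theta)$. Suppose there is $r>0$ such that $\Phi_{A^\theta,h^\theta+b}$ has a unique maximizer for all $\theta$ and all $\|b\|_\infty<r$. Then $x^\theta$ maximizes $\Phi_{A^\theta,h^\theta}$ either for all $\theta$ or for none.
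\end{lemma}
\begin{proof}
The set $I$ of $\theta$ for which $x^\theta$ is the maximizer is closed. We show that it is open.

Extend the path to $\theta\in\R$ by constants. Let $U$ be the set of $b$ with $\|b\|_\infty<r$ and with each $b_v$ of coordinate sum zero. Map $(\theta,b)\in\R\times U$ to $(\theta,z)$, where $z$ is the maximizer of $\Phi_{A^\theta,h^\theta+b}$. This map is continuous, because $\cX$ is compact and maximizers are unique. It is injective, because the critical point equation determines each $b_v$ from $(\theta,z)$ up to a constant vector. It takes values in $\R\times\operatorname{relint}\cX$, which has the same dimension as $\R\times U$. By invariance of domain its image is open.

If $\theta_0\in I$, the image contains $(\theta_0,x^{\theta_0})$, and hence $(\theta,x^\theta)$ for all nearby $\theta$. For such $\theta$, the point $x^\theta$ is the maximizer for some field $h^\theta+b$ with $b\in U$. It is also critical for $h^\theta$, so $b=0$ and $\theta\in I$.
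\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
For every $\theta\in[0,1]$, the point $z$ is critical for $((1+\theta\kappa)A,\ h'-\theta\kappa Az)$. These fields are within $3\delta/4$ of $h$, and $\kappa\le\delta$. By Lemma~\ref{lem:branch}, $z$ is still the maximizer at $\theta=1$. Identity \eqref{eq:expand} for that system gives $\frac{1+\kappa}2Q(y-z)\le\KL(y\|z)$, which is \eqref{eq:global}. Taking $y=z+sd$ and $s\to0$ gives \eqref{eq:hess}.
\end{proof}

\begin{lemma}\label{lem:flip}
If $\sigma,\sigma'$ differ at one site and $\|e(\sigma)\|_\infty\le\delta/2$, then both are dominant or neither is.
\end{lemma}
\begin{proof}
Put $\xi^\theta=(1-\theta)\xi+\theta\xi'$, $x^\theta=\sm(h+A\xi^\theta)$ and $h^\theta=h+A(\xi^\theta-x^\theta)$. Then $x^\theta$ is critical for $(A,h^\theta)$. As in \eqref{eq:osc}, $\|h^\theta-h\|_\infty\le\delta/2+C/\Delta\le3\delta/4$. Apply Lemma~\ref{lem:branch}.
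\end{proof}

\section{Typical configurations are dominant}\label{sec:dominant}

\begin{proposition}\label{prop:dominant}
$\mu(\sigma\text{ is not dominant})\le e^{-c\Delta}$.
\end{proposition}

The proof has two steps. We show that a non-dominant configuration can be improved inside a set taken from a small family. We then show that, for a fixed set, such an improvement is unlikely to exist. Both steps use Maurey's sampling argument \cite{Pis}.

\begin{lemma}\label{lem:net}
For $D,\rho,m>0$ there is a set $\cN(D,\rho,m)\subset(\R^q)^V$ such that every $d$ with $\|d\|_1\le Dm$ satisfies $\|Ad-b\|\le\rho\sqrt m$ for some $b$ in the set, and
\[
\log|\cN(D,\rho,m)|\le\Big(1+\frac{qL^2D^2m}{\rho^2\Delta}\Big)\log(2qn+1).
\]
In particular, if $D,\rho$ are constants and $m\ge c\Delta$, this is at most $C\zeta^2m$.
\end{lemma}
\begin{proof}
The vector $d$ is a convex combination of $0$ and the $2qn$ signed coordinate vectors of length $\sqrt qDm$. By \eqref{eq:norms}, the image of each under $A$ has squared norm at most $qD^2m^2L^2/\Delta$. Let $\hat d$ be the average of $j=\lceil qL^2D^2m/(\rho^2\Delta)\rceil$ independent samples from this combination. The expectation of $\|Ad-A\hat d\|^2$ is at most $\rho^2m$. Let $\cN$ consist of all possible values of $A\hat d$.
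\end{proof}

For $S\subseteq V$ and $m>0$, let $F(S,m)$ be the set of $\sigma$ for which some $y\in\cX$ agrees with $x(\sigma)$ off $S$ and satisfies
\begin{equation}\label{eq:gain}
\Phi_{A,h+e(\sigma)}(y)-\Phi_{A,h+e(\sigma)}(x(\sigma))\ge\gamma m/8 .
\end{equation}

\subsection{Locating a metastable region}

\begin{lemma}\label{lem:container}
There are constants $c_1>0$ and $K\ge1$, and for each integer $m\ge c_1\Delta$ a family $\mathcal S_m$ of at most $e^{C\zeta^2m}$ sets of size at most $Km$, with the following property. Every non-dominant $\sigma$ with $\|e(\sigma)\|_\infty\le\delta/2$ lies in $F(S,m)$ for some $m\ge c_1\Delta$ and $S\in\mathcal S_m$.
\end{lemma}
\begin{proof}
Write $x=x(\sigma)$ and $\Phi=\Phi_{A,h+e(\sigma)}$. Let $z$ be the maximizer of $\Phi$, and put $d=z-x\ne0$ and $m=\lceil\|d\|^2\rceil$. Both $x$ and $z$ are critical. Therefore $\log z_v-\log x_v-(Ad)_v$ is a constant vector, and
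\begin{equation}\label{eq:dAd}
|d_v|\le|(Ad)_v|\qquad\text{for all }v .
\end{equation}

\emph{Small entries carry little mass.} For $0<\tau\le\tau_0:=\gamma p_*/2$, split $d=d^{\le\tau}+d^{>\tau}$ according to whether $|d_v|\le\tau$. Pairing the critical point equations with $d^{\le\tau}$ gives
\[
\ip{d^{\le\tau}}{\log z-\log x}=Q(d^{\le\tau})+\ip{d^{\le\tau}}{Ad^{>\tau}} .
\]
When $|d_v|\le\tau$, we have $\max(x_v(a),z_v(a))\le(1+\gamma/2)z_v(a)$. So the left side is at least $(1-\gamma/2)\sum_{v,a}d^{\le\tau}_v(a)^2/z_v(a)$. By \eqref{eq:hess} and \eqref{eq:norms},
\begin{equation}\label{eq:tail}
\|d^{\le\tau}\|^2\le(2L/\gamma)\,\tau\,\|d^{>\tau}\|_1 .
\end{equation}
Since $d\neq0$, some $v$ must have $|d_v|>\tau_0$. By \eqref{eq:dAd} and \eqref{eq:norms}, $\tau_0<L\|d\|/\sqrt\Delta$. Thus $\|d\|^2\ge c_1\Delta$ with $c_1=\tau_0^2/L^2$, and $m\le2\|d\|^2$.

The left side of \eqref{eq:tail} is nondecreasing in $\tau$. Dividing by $\tau$ and integrating gives
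\[
\|d^{\le\tau}\|^2\log\frac{\tau_0}{\tau}\le\frac{2L}\gamma\int_0^\infty\|d^{>s}\|_1\,ds=\frac{2L}\gamma\|d\|^2 .
\]
Fix $\rho\in(0,1]$ with $(1/p_*+L)(L+3)^2\rho^2\le\gamma/8$, and put $\tau=\tau_0\exp(-2L/(\gamma\rho^2))$. Then $\|d^{\le\tau}\|\le\rho\sqrt m$.

\emph{The set.} The vector $d^{>\tau}$ is supported on at most $m/\tau^2$ sites, and $\|d^{>\tau}\|_1\le m/\tau$. Choose $b\in\cN(1/\tau,\rho,m)$ with $\|Ad^{>\tau}-b\|\le\rho\sqrt m$. Then $\|Ad-b\|\le(L+1)\rho\sqrt m$ and $\|b\|\le(2L+1)\sqrt m$. Let
\[
S=\{v:|b_v|>\rho\tau\},\qquad\text{so that}\qquad|S|\le Km\quad\text{for }K=\big((2L+1)/(\rho\tau)\big)^2 .
\]
Let $\mathcal S_m$ consist of all sets of size at most $Km$ obtained in this way from an element of the net. It does not depend on $\sigma$.

\emph{The improvement.} For $v\notin S$, \eqref{eq:dAd} gives $|d_v|\le\rho\tau+|(Ad-b)_v|$. Using this on the support of $d^{>\tau}$, we get
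\[
\|d_{S^c}\|\le\|d^{\le\tau}\|+\rho\tau\sqrt{m/\tau^2}+\|Ad-b\|\le(L+3)\rho\sqrt m .
\]
Let $y$ equal $z$ on $S$ and $x$ off $S$. By \eqref{eq:expand} at $z$, and the bound of $\KL$ by the $\chi^2$-divergence,
\[
\Phi(z)-\Phi(y)\le(1/p_*+L)\|d_{S^c}\|^2\le\gamma m/8 .
\]
By \eqref{eq:expand}, \eqref{eq:global} and Pinsker's inequality, $\Phi(z)-\Phi(x)\ge\gamma\|d\|^2/2\ge\gamma m/4$. Subtracting gives \eqref{eq:gain}.
\end{proof}

\subsection{A local mean-field estimate}

\begin{lemma}\label{lem:peierls}
If $m\ge c_1\Delta$ and $|S|\le Km$, then $\mu(F(S,m))\le e^{-cm}$.
\end{lemma}
\begin{proof}
Put $\rho'=\gamma/(24\sqrt{2K})$ and $\cN=\cN(2K,\rho'/2,m)$, so that $|\cN|\le e^{C\zeta^2m}$. Write $x=x(\sigma)$ and $e^S=A\big((\xi-x)_S\big)$.

First suppose $\|e^S\|>\rho'\sqrt m$. Some $b\in\cN$ is within $\rho'\sqrt m/2$ of $e^S$. This $b$ satisfies $\|b\|^2\le Cm$ and
\[
\ip{(Ab)_S}{\xi-x}=\ip b{e^S}\ge\rho'^2m/2 .
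\]
By Lemma~\ref{lem:conc} and a union bound over such $b$, this case has probability at most $2|\cN|e^{-cm}$.

Now condition on $\sigma_{S^c}$, and define
\[
\varphi(y)=\tfrac12Q(y_S)+\ip{h+A\xi_{S^c}}{y_S},\qquad\Psi(y)=\varphi(y)-\sum_{v\in S}\sum_ay_v(a)\log y_v(a).
\]
Then $\mu(\sigma_S\mid\sigma_{S^c})=e^{\varphi(\xi)}/Z_S$. Since $A_{vv}=0$, the Gibbs variational principle gives $\log Z_S\ge\Psi(y)$ for every $y\in\cX$.

Let $\sigma\in F(S,m)$ satisfy $\|e^S\|\le\rho'\sqrt m$, and let $y$ be as in \eqref{eq:gain}. On points $y'$ that agree with $x$ off $S$, the function $\Phi_{A,h+e(\sigma)}(y')$ equals $\Psi(y')+\ip{e^S}{y'_S}$ plus a constant. Since $\|(y-x)_S\|\le\sqrt{2Km}$,
\[
\log Z_S\ge\Psi(x)+\gamma m/8-\gamma m/24 .
\]
On $S$, the gradient of $\varphi$ at $\xi$ is $h+A\xi$, which equals $\log x$ up to a constant at each site. Expanding $\varphi$ around $\xi$ therefore gives
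\[
\varphi(\xi)=\Psi(x)+\sum_{v\in S}\log x_v(\sigma_v)-\tfrac12\ip{(\xi-x)_S}{e^S}.
\]
The last term is at most $\gamma m/48$ in absolute value. Hence
\begin{equation}\label{eq:pseudo}
\mu(\sigma_S\mid\sigma_{S^c})\le e^{-\gamma m/16}\prod_{v\in S}x_v(\sigma_v).
\end{equation}

The product is not a probability distribution in $\sigma_S$, because $x$ depends on $\sigma_S$. To sum it, choose $b\in\cN$ within $\rho'\sqrt m/2$ of $A\xi_S$, and put $x^b=\sm(h+A\xi_{S^c}+b)$. Then
\[
\sum_{v\in S}\log\frac{x_v(\sigma_v)}{x^b_v(\sigma_v)}\le2\sum_{v\in S}|(A\xi_S-b)_v|\le\rho'\sqrt K\,m\le\gamma m/32 .
\]
For each fixed $b$, the products $\prod_{v\in S}x^b_v(\sigma_v)$ sum to $1$. So \eqref{eq:pseudo} sums to at most $|\cN|e^{-\gamma m/32}$. Both cases have probability at most $e^{-cm}$ once $\zeta$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dominant}]
By Lemmas~\ref{lem:conc}, \ref{lem:container} and \ref{lem:peierls}, the probability is at most $2qne^{-c\Delta}+\sum_{m\ge c_1\Delta}e^{C\zeta^2m-cm}$. For small $\zeta$ this is at most $e^{-c'\Delta}$.
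\end{proof}

\section{The restricted Poincar\'e inequality}\label{sec:poincare}

We now prove Theorem~\ref{thm:poincare}. We need slowly varying cutoff functions for the dominant phase, and a curvature bound inside that phase.

\subsection{Cutoff functions}
Put $\omega=\zeta\Delta$, and define a smooth version of $\|e\|_\infty$ by
\[
R(\sigma)=\frac1\omega\log\sum_{v,a,\pm}\exp\big(\pm\omega\,e_v(a)\big).
\]
Since $\log(2qn)/\omega=\zeta$, we have $\|e\|_\infty/\sqrt q\le R\le\|e\|_\infty+\zeta$.

\begin{lemma}\label{lem:hardy}
Pointwise, $\osc_uR\le C/\Delta$ and $\sum_u(\osc_uR)^2\le C/\Delta$. Moreover, for every $f$,
\[
\E[Rf^2]\le C\zeta\big(\E f^2+\cE(f)\big).
\]
\end{lemma}
\begin{proof}
Let $\pi(v,a,\pm)$ be the probability distribution proportional to the summands in $R$, and let $\pi_v$ be its marginal on $v$. By \eqref{eq:osc}, changing one spin changes each exponent by at most $C\zeta$. So each entry of $\pi$ changes by a factor $e^{\pm C\zeta}$, and the same holds along the segment between the two values of $e$. The mean value theorem gives $\osc_uR\le C\sum_v\pi_vk_{uv}$. The first two claims follow from \eqref{eq:osc} and Jensen's inequality.

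Put $\tilde\pi_v(a)=\pi(v,a,+)-\pi(v,a,-)$ and $G=A\tilde\pi$. The entropy of $\pi$ is at most $\log(2qn)$, so
\[
R\le\zeta+\ip{\tilde\pi}e=\zeta+\sum_u\ip{G_u}{\xi_u-x_u}.
\]
Let $r_u=\sum_vw_{uv}\pi_v$. Then $|G_u|\le r_u\le L/\Delta$, $\sum_ur_u\le L$ and $\osc_uG_u\le C\zeta r_u$. Consequently
\[
\osc_u(G_uf^2)\le Cr_u\big(\zeta f^2+|f|\osc_uf+(\osc_uf)^2\big).
\]
By Cauchy--Schwarz and $\sum_ur_u^2\le L^2/\Delta$, the sum over $u$ is at most $C\zeta\big(f^2+\sum_u(\osc_uf)^2\big)$. Now apply \eqref{eq:stein} with $F=G_uf^2$.
\end{proof}

Put $\eta=\delta/(8\sqrt q)$, so that $R\le4\eta$ implies $\|e\|_\infty\le\delta/2$. Let $[s]_0^1$ be the point of $[0,1]$ nearest to $s$. For dominant $\sigma$, define
\[
W(\sigma)=\big[R(\sigma)/\eta-1\big]_0^1,\qquad\chi(\sigma)=\big[R(\sigma)/\eta-2\big]_0^1 .
\]
For all other $\sigma$, set $W(\sigma)=\chi(\sigma)=1$. Let $\cC$ be the set of dominant $\sigma$ with $R(\sigma)\le4\eta$. We will use three properties.
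\begin{enumerate}
\item[(a)] $W=1$ wherever $\chi\ne0$, and $W\le\chi^2+R/\eta$. This is immediate.
\item[(b)] $\sum_u(\osc_u\chi)^2\le C/\Delta$. Indeed, if exactly one of two adjacent configurations is dominant, then both have $R>4\eta$ by Lemma~\ref{lem:flip}, so $\chi=1$ at both. Thus $\osc_u\chi\le\osc_uR/\eta$.
\item[(c)] If $\sigma\notin\cC$, then $\chi=1$ at $\sigma$ and at every adjacent configuration. Indeed, a configuration with $\chi<1$ is dominant and has $R<3\eta$. It and its neighbors lie in $\cC$, by Lemmas~\ref{lem:flip} and \ref{lem:hardy}.
\end{enumerate}

\subsection{Curvature in the dominant phase}
Given $f$, define $g_u(\sigma)\in\R^q$ by
\[
g_u(a)=x_u(a)\,(D_uf)(\sigma^{u\leftarrow a}),
\]
where $\sigma^{u\leftarrow a}$ is $\sigma$ with spin $a$ at $u$. Its coordinates sum to zero, and $\sum_ag_u(a)^2/x_u(a)=\Var_uf$. The next estimate is proved in Appendix~\ref{app:two}.

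\begin{lemma}\label{lem:two}
For $u\ne v$,
\[
\E[D_uf\,D_vf]\ge-\E\ip{g_u}{A_{uv}g_v}-Cw_{uv}^2\,\E[\Var_uf+\Var_vf].
\]
\end{lemma}

\begin{lemma}\label{lem:bochner}
For every $f$, we have $\E(\cL f)^2\ge\frac\gamma2\cE(f)-L\,\cE(\chi f)$.
\end{lemma}
\begin{proof}
Expand the square and apply Lemma~\ref{lem:two} and \eqref{eq:norms}:
\[
\E(\cL f)^2\ge(1-C/\Delta)\,\cE(f)-\E Q(g).
\]
On $\cC$, inequality \eqref{eq:hess} holds with $z=x(\sigma)$ and gives $Q(g)\le(1-\gamma)\sum_u\Var_uf$. Off $\cC$, property (c) gives $Q(g)\le L\sum_u\Var_uf=L\sum_u\Var_u(\chi f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poincare}}
Consider the operator $\cL+W$, which is self-adjoint on $L^2(\mu)$.

\begin{lemma}\label{lem:hole}
The number $\lambda=\gamma/8$ is not an eigenvalue of $\cL+W$.
\end{lemma}
\begin{proof}
Suppose $(\cL+W)f=\lambda f$ with $\E f^2=1$. Then $\cE(f)+\E[Wf^2]=\lambda$.

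We first localize $f$, using the discrete form of the IMS formula \cite{Sim}. Let primes denote values after resampling one site. Then
\[
(\chi f-\chi'f')^2=(f-f')(\chi^2f-\chi'^2f')+ff'(\chi-\chi')^2 .
\]
Take expectations and sum over sites. By exchangeability and (b), $\cE(\chi f)\le\cE(f,\chi^2f)+C/\Delta$. By (a), $\cE(f,\chi^2f)=(\lambda-1)\E[\chi^2f^2]$. Therefore
\[
\cE(\chi f)+\E[\chi^2f^2]\le C/\Delta .
\]
Together with (a) and Lemma~\ref{lem:hardy}, this gives $\E[Wf^2]\le C\zeta$. Hence $\cE(f)\ge\lambda-C\zeta$, and
\[
\E(\cL f)^2=\E(\lambda f-Wf)^2\le2\lambda^2+C\zeta .
\]
But Lemma~\ref{lem:bochner} gives $\E(\cL f)^2\ge4\lambda^2-C\zeta$. These bounds are incompatible for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Define $e_t,R_t,W_t,\cL_t$ for each system $(A_t,h_t)$ on the path, always with the same $L,\Delta,\delta$. We claim that $W_t(\sigma)$ is continuous in $t$ for each $\sigma$. Near a time at which $R_t(\sigma)>2\eta$, it equals $1$. Near a time at which $R_t(\sigma)<4\eta$, we have $\|e_t(\sigma)\|_\infty<\delta/2$. Lemma~\ref{lem:branch}, applied to $(A_t,h_t+e_t(\sigma),x_t(\sigma))$, then shows that the dominance of $\sigma$ does not change. The claim follows.

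The ordered eigenvalues of $\cL_t+W_t$ are thus continuous in $t$, and by Lemma~\ref{lem:hole} none of them ever equals $\lambda$. At $t=0$ the measure is a product, every configuration is dominant, and $R_0=\zeta\le\eta$. So $W_0=0$ and the second smallest eigenvalue is $1$. Hence the second smallest eigenvalue of $\cL+W$ at $t=1$ exceeds $\lambda$.

Let $\cG=\{W=0\}$. A configuration outside $\cG$ is non-dominant or has $\|e\|_\infty\ge\eta/2$. Proposition~\ref{prop:dominant} and Lemma~\ref{lem:conc} give $\E W\le\mu(\cG^c)\le e^{-c\Delta}$.

Let $f\neq0$ have mean zero. By the min--max principle, some nonzero $\phi=s+s'f$ with $s,s'\in\R$ satisfies
\[
\lambda\,(s^2+s'^2\,\E f^2)\le\cE(\phi)+\E[W\phi^2]\le2s^2\,\E W+2s'^2\big(\cE(f)+\E[Wf^2]\big).
\]
Since $2\E W<\lambda$, we must have $s'\ne0$ and $\lambda\E f^2\le2(\cE(f)+\E[Wf^2])$. Finally, $W\le\one_{\cG^c}$.
\end{proof}

\section{Sampling and counting}\label{sec:sample}

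\subsection{Simulated annealing}
Let $T=\lceil\sqrt n\rceil$, and let $\mu_i$ and $Z_i$ be the Gibbs measure and partition function at time $i/T$ of the path. The algorithm draws a sample from the product measure $\mu_0$. Then, for $i=1,\dots,T$, it performs $j=\lceil Cn\log(n/\epsilon)\rceil$ Glauber updates for $\mu_i$. The analysis follows \cite{HMRW}.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
An initial segment of a cooling path is a cooling path, so Theorem~\ref{thm:poincare} applies at every time $t$. The measure at time $t$ is proportional to $\mu_0e^{tU}$, where $U=\frac12Q(\xi)+\ip{h-h_{\rm in}}\xi$. We have $\osc_uU\le C$ and $|U|\le Cn$. By Theorem~\ref{thm:poincare}, the variance of $U$ at time $t$ is at most $C(n+n^2e^{-c\Delta})\le Cn$. This variance is the second derivative of the log-partition function. Hence
\begin{equation}\label{eq:ratio}
Z_{i-1}Z_{i+1}/Z_i^2\le C\qquad(1\le i<T).
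\end{equation}

Fix $i\ge1$ and let $f=\mu_{i-1}/\mu_i$. Then
\[
\E_{\mu_i}f^2=\E_{\mu_{i-1}}[e^{U/T}]\;\E_{\mu_{i-1}}[e^{-U/T}]\le C .
\]
For $i\ge2$ this is \eqref{eq:ratio}. For $i=1$ it is the bounded differences inequality under $\mu_0$.

Let $P$ be the Glauber transition matrix for $\mu_i$, and let $\bar f=\min(f,\Lambda)$. Then $\E_{\mu_i}|f-\bar f|\le C/\Lambda$. Every iterate $\phi=P^s\bar f$ takes values in $[0,\Lambda]$. Since $P$ is positive semidefinite, Theorem~\ref{thm:poincare} gives
\[
\Var\phi-\Var P\phi\ge\cE(\phi)/n\ge\big(c\Var\phi-\Lambda^2e^{-c\Delta}\big)/n .
\]
Iterating, $\Var P^j\bar f\le Ce^{-cj/n}+C\Lambda^2e^{-c\Delta}$. By reversibility, $P^jf$ is the density of $\mu_{i-1}P^j$ with respect to $\mu_i$. Therefore
\[
d_{\rm TV}(\mu_{i-1}P^j,\mu_i)\le C/\Lambda+\big(Ce^{-cj/n}+C\Lambda^2e^{-c\Delta}\big)^{1/2}.
\]
Take $\Lambda$ to be a large constant times $T/\epsilon$. By our choices of $j$ and $\Delta$, the right side is at most $\epsilon/T$. Markov kernels do not increase total variation distance, so the errors of the $T$ stages add up to at most $\epsilon$.

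For counting, $Z_0$ is explicit. We have $Z_i/Z_{i-1}=\E_{\mu_{i-1}}e^{U/T}$ for $i<T$, and $Z_{T-1}/Z_T=\E_{\mu_T}e^{-U/T}$. By \eqref{eq:ratio}, each of these random variables has second moment at most $C$ times its squared mean. So $O(T^3/\epsilon^2)$ independent samples estimate each ratio with relative error $\epsilon/(4T)$, except with probability $1/(8T)$. We draw the samples by annealing, with error a small enough constant power of $\epsilon/n$ that all of them couple with exact samples with probability $7/8$. This only increases the constant in $\Delta\ge C\log(n/\epsilon)$.
\end{proof}

\subsection{Sublinear-time sampling}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 1]
Choose $\delta\in(0,1]$ so that $(1+\delta)\beta<\beta_c$ and the closed $\delta$-neighborhood of $\cK$ lies in $\cF$. By the definition of $\beta_c$, ordinary cooling is an $(L,\Delta,\delta)$-cooling path, with $L$ depending only on $\beta,B,\cK$. So Theorem~\ref{thm:sample} applies.

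It remains to perform an update at $v$ in constant expected time. The Ising case is done with Bernoulli factories in \cite{AJKPV}. We use Poisson subsampling, in the spirit of \cite{ZD}. Let $\bar w=\beta\max_{a,b}|B_{ab}|/\Delta$. Propose $a\sim\sm(h_v)$, and draw a Poisson number, with mean $2\bar w\deg v$, of independent uniform neighbors of $v$. Each drawn neighbor $u$ rejects the proposal independently with probability
\[
\big(\bar w-tA_{vu}(a,\sigma_u)\big)/(2\bar w).
\]
Repeat until a proposal is not rejected. The acceptance probability is $\exp\big(\sum_{u\sim v}(tA_{vu}(a,\sigma_u)-\bar w)\big)$. So the accepted spin has the correct conditional law. Each round costs $O(1)$ in expectation and succeeds with probability at least $e^{-2\bar w\Delta}=\Omega(1)$.
\end{proof}

\section{Hardness beyond coexistence}\label{sec:hard}

We prove part 2 of Theorem~\ref{thm:threshold}. Since $\beta>\beta_c$, some instance at an inverse temperature below $\beta$ has at least two maximizers. Let $G_0$ be its graph, $D$ the maximum degree of $G_0$, $J_0B$ its edge interaction, and $\bar h$ its fields. Then $0<J_0D<\beta$. Let $\Phi_0$ be its free energy, $Q_0$ its quadratic form, and $\cM$ its set of maximizers. In this section constants may depend on these data and on $\beta$ and $\cF$. The following fact is proved in Appendix~\ref{app:finite}.

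\begin{lemma}\label{lem:finite}
Every finite system has finitely many critical points.
\end{lemma}

\subsection{A gadget with two phases}
Replace each vertex of $G_0$ by a \emph{block} of $N$ vertices, and each edge by a complete bipartite graph. A \emph{gadget} is this graph with edge interaction $(\beta/\Delta)B$ and fields that are constant on each block. The \emph{profile} $X$ of a configuration lists the empirical spin distributions of the blocks.

\begin{lemma}\label{lem:gadget}
There are a compact $\cK\subset\cF$, a constant $c_0>0$ and vertices $u,v$ of $G_0$ with the following property. For large $N$, one can compute in time $N^{O(1)}$ an integer $\Delta\in[(D+c_0)N,N/c_0]$, rational block fields at distance at least $c_0$ from the complement of $\cK$, and rational points $x^0,x^1$ such that:
\begin{enumerate}
\item Under the Gibbs measure of the gadget, the events $E^i=\{\|X-x^i\|\le N^{-c_0}\}$ satisfy
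\[
\Pr(E^0\cup E^1)\ge1-\exp(-N^{c_0}),\qquad|\Pr(E^1)/\Pr(E^0)-1|\le N^{-c_0}.
\]
\item With $d=x^1-x^0$ and $J=\ip{d_u}{Bd_v}$, we have $J\ge c_0$.
\end{enumerate}
If $B$ is negative semidefinite on vectors of sum zero, we may instead require $J\le-c_0$.
\end{lemma}
\begin{proof}
\emph{Selecting two maximizers.} For distinct $x,y\in\cM$, identity \eqref{eq:expand} gives $Q_0(y-x)=2\KL(y\|x)>0$. Hence no three of the finitely many points $(\frac12Q_0(x),x)$, $x\in\cM$, are collinear. Their convex hull has a one-dimensional face. So there is a function $\psi(x)=\frac\theta2Q_0(x)+\ip\ell x$ whose maximum over $\cM$ is attained at exactly two points $x^0,x^1$.

Since $Q_0(d)>0$, some edge $uv$ has $\ip{d_u}{Bd_v}>0$. In the semidefinite case, Cauchy--Schwarz then forces $\ip{d_u}{Bd_u}<0$, and we may use the pair $(u,u)$.

\emph{Concentration.} Let $\Delta$ be the integer nearest to $\beta N/(J_0(1+\theta N^{-1/2}))$. Use the block fields $\bar h+\ell/\sqrt N+s\ell'/N$, where $\ell'=d/\|d\|^2$ and $s$ is to be chosen. By Stirling's formula, the total weight of the configurations with profile $X$ has logarithm
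\[
N\Phi_0(X)+\sqrt N\,\psi(X)+s\ip{\ell'}X+O(\log N).
\]
There are $N^{O(1)}$ profiles, and each $x^i$ is within $O(1/N)$ of one of them.

The function $\Phi_0$ is analytic near $\cM$. By \L ojasiewicz's inequality \cite{Loj} and compactness, there is $k\ge2$ with $\max\Phi_0-\Phi_0(X)\ge c\operatorname{dist}(X,\cM)^k$ for all $X$. Put $r=N^{-1/(4k)}$, and restrict to $|s|\le\sqrt{Nr}$. Compared with the profile nearest $x^0$, a profile at distance more than $r$ from $\cM$ loses $\Omega(N^{3/4})$ in log-weight. A profile within $r$ of $\cM\setminus\{x^0,x^1\}$ loses $\Omega(\sqrt N)$. So $X$ is within $r$ of $x^0$ or $x^1$, except with probability $e^{-\Omega(\sqrt N)}$.

\emph{Balance.} The logarithm of the ratio of the probabilities of these two balls is $s+O(r\sqrt N)$. Since $r\sqrt N=o(\sqrt{Nr})$, some admissible $s$ makes the ratio $1$.

\emph{Computation.} Round the fields and $x^0,x^1$ to a grid of mesh $N^{-2}$. This changes all weights by a factor $1+O(1/N)$. Let $\cK\subset\cF$ be a finite union of closed rational boxes containing each $\bar h_v$ in its interior. For a small enough rational $c_0$, the rounded data meet all requirements with room to spare. We find such data by trying all $N^{O(1)}$ choices of $\Delta$ and of grid points, and testing each by summing over profiles. Thus the real numbers used above need not be computable.
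\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 2]
Let $\Gamma$ be a graph with $m$ vertices, with $m$ large, whose independent sets we wish to count. If $J>0$, assume $\Gamma$ is bipartite and orient its edges from left to right. If $J<0$, orient them arbitrarily. Let $N$ be a large constant power of $m$, and take one copy of the gadget for each vertex of $\Gamma$.

Put $k_0=\lceil m\sqrt N\rceil$ and $\Lambda=\beta k_0^2/\Delta=\Theta(m^2)$. For each edge $(i,j)$, choose $k_0$ previously unused vertices in block $u$ of copy $i$, and $k_0$ in block $v$ of copy $j$. Join these two sets completely. All degrees are at most $DN+k_0\le\Delta$. The new edges add $\Lambda\ip Y{BY'}$ to the log-weight, where $Y,Y'$ are the empirical distributions of the two sets. Also add $s_id/(N\|d\|^2)$ to the block fields of copy $i$, for numbers $s_i=O(m^3)$ chosen below. The fields stay in $\cK$.

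Let $\Xi$ be the total added log-weight; always $|\Xi|=O(m^4)$. Then $Z=Z_{\rm gad}^m\,\E e^{\Xi}$, where the expectation is over $m$ independent gadgets, and $Z_{\rm gad}$ can be computed to high precision by summing over profiles.

Given the profiles, the spins in each block are in uniformly random order. By Lemma~\ref{lem:gadget} and Hoeffding's inequality, the following holds except with probability $\exp(-N^c)$: each copy $i$ is in $E^{\eta_i}$ for some $\eta_i\in\{0,1\}$, and each chosen set has empirical distribution within $N^{-1/8}$ of that of its block. On this event, edge $(i,j)$ contributes
\[
\Lambda\Big(\ip{x^0_u}{Bx^0_v}+\eta_i\ip{d_u}{Bx^0_v}+\eta_j\ip{x^0_u}{Bd_v}+J\eta_i\eta_j\Big)+O(m^2N^{-c}).
\]
The extra field on copy $i$ contributes $s_i\eta_i$ plus a known constant, up to $O(m^3N^{-c})$. We can therefore choose the $s_i$ so that, for a known constant $\Xi_0$,
\[
\Xi=\Xi_0-\Lambda|J|\,b(\eta)+o(1),\qquad
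b(\eta)=\begin{cases}\sum_{(i,j)}\eta_i(1-\eta_j)&\text{if }J>0,\\[2pt] \sum_{(i,j)}\eta_i\eta_j&\text{if }J<0.\end{cases}
\]
Each $\eta\in\{0,1\}^m$ has probability $(1+o(1))2^{-m}$. The exceptional event is negligible because $N^c\gg m^4$. Hence
\[
Z=(1+o(1))\,Z_{\rm gad}^m\,2^{-m}e^{\Xi_0}\sum_\eta e^{-\Lambda|J|b(\eta)} .
\]
The terms with $b(\eta)\ge1$ sum to $o(1)$. The others correspond to the independent sets of $\Gamma$, after complementing $\eta$ on the right side when $J>0$.

So a factor-$2$ approximation of $Z$ counts the independent sets of $\Gamma$ within a factor $3$. Applying this to $O(1/\epsilon)$ disjoint copies of a graph gives an FPRAS. For $J>0$ it is an FPRAS for \#BIS. For $J<0$ it counts independent sets in all graphs, which implies $\mathrm{NP}=\mathrm{RP}$ \cite{DGGJ}.

Our instance has $n=\Theta(mN)$ and $\Delta=\Theta(N)$, so $\Delta\ge n^\alpha$ when $N$ is a large enough power of $m$. Adding isolated vertices makes $\Delta=\Theta(n^\alpha)$.
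\end{proof}

\section{Examples}\label{sec:examples}

We prove Proposition~\ref{prop:examples}. At an interior point $x$, the second derivative of $\Phi$ in a tangent direction $d$ is $Q(d)-I_x(d)$, where $I_x(d)=\sum_{v,a}d_v(a)^2/x_v(a)$.

\paragraph{Regular graphs do not determine the threshold.}
Let the spins be pairs $(r,s)\in\{0,1\}\times\{\pm1\}$. For a large integer $K$, put
\[
B\big((r,s),(r',s')\big)=K(r+r')+\tfrac85\,ss'\,\one[r\ne r'],\qquad\bar h(r,s)=-Kr/2 .
\]
Let $\cF$ be the open unit ball around $\bar h$. The bit $r$ records whether the degree is high, and the signs interact only when the bits differ.

Take a regular graph with edge interaction $JB$, where $\theta:=J\cdot\text{degree}\le2$, and with fields within distance $2$ of $\bar h$. This covers every system required by Definition~\ref{def:path} with $\beta=\delta=1$. Write $m^r_v=\sum_ss\,d_v(r,s)$. The term $K(r+r')$ does not contribute to $Q(d)$. If every $x_v$ gives probability at most $p$ to $r=0$, then Cauchy--Schwarz gives
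\[
Q(d)\le\tfrac{16}5\,\theta\,\|m^0\|\,\|m^1\|\le\tfrac85\,\theta\sqrt p\;I_x(d).
\]
For $\theta\le3/5$, take $p=1$: then $\Phi$ is strictly concave. For $\theta>3/5$, all critical points lie in the convex set defined by $p=e^{-K/10+O(1)}$, on which $\Phi$ is strictly concave for large $K$. In both cases the maximizer is unique.

Now take the complete bipartite graph with sides of size $9$ and $20$, with $\Delta=20$, inverse temperature $0.99$ and all fields $\bar h$. A unique maximizer $x$ would be invariant under $s\mapsto-s$. As $K\to\infty$, the critical point equation forces $r=1$ on the side of size $9$, and $r=0$ on the other side, with probability tending to $1$. Put $d_u(1,s)=s/6$ on the first side and $d_v(0,s)=s/(2\sqrt{20})$ on the second, with all other entries zero. Then $I_x(d)\to2$, while
\[
Q(d)=\tfrac{16}5\cdot\tfrac{0.99}{20}\cdot\sqrt{180}>2.1 .
\]
So $x$ is not a local maximum. Hence the maximizer is not unique, and $\beta_c\le0.99$.

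\paragraph{Arbitrary fields.}
Let $M$ be the maximum in the statement. A vector $y\in\R^q$ of sum zero is $\frac12\sum_a|y(a)|$ times a difference of two probability vectors. So $\ip y{By'}\le\frac M4\sum_a|y(a)|\sum_a|y'(a)|$ for such vectors. By Cauchy--Schwarz, $Q(d)\le\frac{\beta M}4I_x(d)$. Thus $\Phi$ is strictly concave when $\beta M<4$.

If $\beta M>4$, take a single edge with $\Delta=1$, and let $a,a',b,b'$ attain $M$. Let $x$ be an interior point close to the uniform distributions on $\{a,a'\}$ and $\{b,b'\}$. Let $d$ move mass from $a'$ to $a$ at the first vertex, and the same mass from $b'$ to $b$ at the second. Then $Q(d)>I_x(d)$. Every interior point $y$ is critical for the field $\log y-Ay$. If maximizers were unique for all fields, Lemma~\ref{lem:branch}, applied to a segment from some maximizer to $x$, would make $x$ a maximizer. This is a contradiction.

\paragraph{The ferromagnetic Potts model.}
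Let $\mathsf u$ be uniform on $[q]$. It maximizes the Curie--Weiss--Potts free energy at $\beta_o$ \cite{EW}; that is,
\[
\KL(y\|\mathsf u)\ge\tfrac{\beta_o}2|y-\mathsf u|^2\qquad\text{for all probability vectors }y .
\]
Letting $y\to\mathsf u$ shows $\beta_o\le q$. Fix $\beta<\beta'<\beta_o$. There is $r>0$ such that $\KL(y\|p)\ge\frac{\beta'}2|y-p|^2$ for all $y$ whenever $|p-\mathsf u|\le r$. Indeed, if $p\to\mathsf u$ and $y$ converges, then $\KL(y\|p)/|y-p|^2$ tends to $q/2$ when $y\to\mathsf u$, and to a limit at least $\beta_o/2$ otherwise.

Take $\delta$ with $(1+\delta)\beta<\beta'$, and consider the interaction $sA$ with $0\le s\le1+\delta$ and fields $\|h'\|_\infty\le\delta$. The derivative of $\sm$ at a constant vector has norm $1/q<1/\beta'$. After decreasing $r$ and then $\delta$, the map $x\mapsto\sm(h'+sAx)$ therefore preserves $\{x:\max_v|x_v-\mathsf u|\le r\}$. By Brouwer's theorem this set contains a critical point $x$. By \eqref{eq:expand}, $\Phi(x)-\Phi(y)\ge\frac12(\beta'-s\beta)\|y-x\|^2$ for all $y$. So $x$ is the unique maximizer. \qed

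\appendix
\section{Deferred proof from Section~\ref{sec:poincare}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We prove the inequality conditionally on all spins other than $(\sigma_u,\sigma_v)=(a,b)$. All expectations below are conditional. Put $M=A_{uv}$ and $w=w_{uv}\le L/\Delta$. Let $p,p'$ be the laws of $a$ and $b$. Every pair has probability at least $p_*^2$, so the $L^2$ norm $\|\cdot\|$ is comparable to the supremum norm.

The law of $a$ given $b$ has the form $\sm(\log p^0+M(\cdot,b))$ for a probability vector $p^0$. Write $\Sigma_p=\operatorname{diag}(p)-pp^\top$. Since $p=p^0+O(w)$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
x_u=p^0+\Sigma_pM(\cdot,b)+O(w^2)=p+O(w).
\end{equation}
The same holds with $u$ and $v$ exchanged.

Write $f=f_0+f_1(a)+f_2(b)+f_{12}(a,b)$, where $f_0$ is constant, $f_1,f_2$ have mean zero, and $f_{12}$ is orthogonal to all functions of $a$ and to all functions of $b$. Then
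\[
D_uf=f_1-P_uf_1+f_{12},\qquad D_vf=f_2-P_vf_2+f_{12}.
\]
By \eqref{eq:taylor}, $P_uf_1=O(w\|f_1\|)$ and $P_vf_2=O(w\|f_2\|)$. As $w$ is small,
\[
s^2:=\|f_1\|^2+\|f_2\|^2\le2\|D_uf\|^2+2\|D_vf\|^2=2\,\E[\Var_uf+\Var_vf].
\]
Both $\E[(P_uf_1)f_2]$ and $\E[f_1P_vf_2]$ equal $\E[f_1f_2]$. Hence
\[
\E[D_uf\,D_vf]=\|f_{12}\|^2-\E[f_1f_2]+O(w^2s^2).
\]

Let $y(a)=p(a)f_1(a)$ and $y'(b)=p'(b)f_2(b)$. Then $\Sigma_pf_1=y$ and $\sum_by'(b)=0$. So \eqref{eq:taylor} gives
\[
\E[f_1f_2]=\ip y{My'}+O(w^2s^2).
\]
Also $g_u=y+O(ws+\|f_{12}\|)$ and $g_v=y'+O(ws+\|f_{12}\|)$. Therefore
\[
\ip{g_u}{Mg_v}=\ip y{My'}+O\big(w^2s^2+ws\|f_{12}\|+w\|f_{12}\|^2\big).
\]
Combining the last three displays,
\[
\E[D_uf\,D_vf]+\E\ip{g_u}{Mg_v}\ge(1-Cw)\|f_{12}\|^2-Cws\|f_{12}\|-Cw^2s^2\ge-C'w^2s^2 .\qedhere
\]
\end{proof}

\section{Deferred proof from Section~\ref{sec:hard}}\label{app:finite}

We use the following theorem of Ax \cite{Ax}. If $k\ge1$ and $y_1,\dots,y_k\in\mathbb C[[t]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

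\begin{proof}[Proof of Lemma~\ref{lem:finite}]
The critical points form a compact real-analytic subset of the relative interior of $\cX$. If it is infinite, it has a non-isolated point. By the curve selection lemma \cite{Loj}, it then contains a nonconstant real-analytic arc $x(t)$.

For each $v,a$, let $y_{v,a}(t)$ be $\log(x_v(a)/x_v(1))$ along the arc, minus its value at $t=0$. These power series are not all zero. Choose among them a basis $y_1,\dots,y_k$ of their $\mathbb Q$-span, and let $\mathbb F=\mathbb C(e^{y_1},\dots,e^{y_k})$. Each $e^{y_{v,a}}$ is algebraic over $\mathbb F$. The coordinates of $x(t)$ are rational functions of these exponentials, so they are algebraic over $\mathbb F$ as well. By the critical point equation, each $y_i$ is an affine function of the coordinates of $x(t)$. Hence $\mathbb F(y_1,\dots,y_k)$ has transcendence degree at most $k$, which contradicts Ax's theorem.
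\end{proof}

\end{document}
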